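\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tht}{\bm\theta}
\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\Zb}{\overline{\bm Z}}

\title{\bf Closed-form estimators for the bivariate gamma distribution:\\ A short proof of their large sample properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the closed-form estimators of \cite{VS2025} for McKay's bivariate gamma distribution are strongly consistent and asymptotically normal. The estimators solve three linear equations. One is a moment equation. The other two are unbiased by the fundamental theorem of calculus, because the integrability of their coefficients forces the boundary terms to vanish. An exact formula for the estimation error then gives both limits and the covariance matrix. The proof needs no transformed model, no differentiation under the integral sign and no delta method, and it dispenses with the original domination hypothesis. We also show that a determinant condition, left implicit in the original statement, is necessary.
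\end{abstract}

\noindent{\small{\bf Keywords.} McKay's bivariate gamma distribution $\cdot$ Closed-form estimators $\cdot$ Linear estimating equations $\cdot$ Stein identity.}\\
{\small{\bf Mathematics Subject Classification (2020).} MSC 62F12 $\cdot$ MSC 62F10 $\cdot$ MSC 60E05.}

\tableofcontents

\section{Introduction}

The distribution of \cite{McKay1934} describes a gamma variable together with a gamma total of which it is a part. It is one of several bivariate gamma models used in hydrology; see \cite{Yue2001} for a review of that field.

Its likelihood equations contain the digamma function and must be solved numerically. Explicit alternatives were found by \cite{Zhao2022} and \cite{Nawa2023}. \cite{VS2025} placed the former in a family indexed by two monotone transformations, and their Theorem 4.1 asserts strong consistency and asymptotic normality for this family. Their proof passes to a power-transformed density and differentiates it under the integral sign, under a domination hypothesis. It then solves the population equations and applies the continuous mapping theorem and the delta method to a rational function of nine sample means, whose Jacobian is left unevaluated. Their multivariate revision \citep[Theorems 3.6 and 3.7]{VS2026} follows the same route, and makes explicit that the means must be finite and that the rational function must be defined near them.

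General limit theorems for related estimators have been obtained through an implicit function \citep[Theorems 3.2 and 3.4]{Ebner2023} and through a contraction argument \citep[Theorem 2.1]{Ramos2021}. Both start from equations that are unbiased by definition, so applying such a theorem here still requires a proof of unbiasedness.

Our aim is a proof that needs only one-variable calculus and Fubini's theorem, besides the law of large numbers, the central limit theorem (CLT) and Slutsky's lemma. It rests on one observation. Integrating the estimating equations leaves four boundary terms, and each of them vanishes because one of four coefficients of the equations has a finite mean. The law of large numbers needs those four means anyway, so unbiasedness requires no hypothesis of its own. We also check that nothing in the original theorem is lost. Our integrability condition follows from either of its two hypotheses. Our only other condition, that a determinant is nonzero, is used tacitly in its proof, and the theorem is false without it.

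The tools are classical. The unbiasedness relations are Stein identities \citep{Stein1981}. Estimation from such identities is developed by \cite{Ebner2023} and, in several dimensions, by \cite{Fischer2023}. The closest precedent is Example 3.7 of \cite{Ebner2023}, which recovers the univariate gamma estimators of \cite{Ye2017} in this way. Detecting zero boundary values by dividing by the distance to the boundary is familiar from Sobolev spaces \citep[Chapter V]{Edmunds1987}. The error formula is the textbook one for instrumental variables \citep{White1984}, and reading a Jacobian from it is Carath\'eodory's form of differentiation \citep{Kuhn1991}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:est} recalls the estimators. Section~\ref{sec:large} proves the theorem. Section~\ref{sec:assump}, on which that proof does not depend, compares the hypotheses with the original ones. Section~\ref{sec:concl} concludes.

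\section{The bivariate gamma distribution and two weight functions}\label{sec:model}

Fix $\tht=(\alpha,\beta,\gamma)^\top\in(0,\infty)^3$ and let $(X,Y)^\top$ have density
\begin{equation}\label{pdf}
f(x,y)=\frac{\gamma^{\alpha+\beta}}{\Gamma(\alpha)\Gamma(\beta)}\,
x^{\alpha-1}(y-x)^{\beta-1}\exp(-\gamma y),\qquad 0<x<y.
\end{equation}
Thus $X$ and $Y-X$ are independent gamma variables with shapes $\alpha$ and $\beta$ and rate $\gamma$, and $\E[Y]=(\alpha+\beta)/\gamma$.

Let $g_1,g_2$ be twice-differentiable monotone bijections from open subintervals of $(0,\infty)$ onto $(0,\infty)$. The estimators involve division by $g_1'$ and $g_2'$, so we take these to be nonzero (Remark~\ref{rem:zeros} allows zeros). With $t=g_1^{-1}(x)$ and $s=g_2^{-1}(y)$, define the weights
\[
a(x)=t\,g_1'(t)\log t,\qquad b(y)=s\,g_2'(s)\log s.
\]
The nine functions of $(x,y)$ used by \cite{VS2025} are then
\[
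\begin{aligned}
h_1&=y, &\quad
h_2&=\log t, &\quad
h_3&=\frac{t\,g_1''(t)\log t}{g_1'(t)}, &\quad
h_4&=\frac{a(x)}{x}, &\quad
h_5&=\frac{a(x)}{y-x},\\
&& h_6&=\log s, &
h_7&=\frac{s\,g_2''(s)\log s}{g_2'(s)}, &
h_8&=\frac{b(y)}{y-x}, &
h_9&=b(y),
\end{aligned}
\]
and the chain rule gives
\begin{equation}\label{chain}
a'=1+h_2+h_3,\qquad b'=1+h_6+h_7.
\end{equation}

\section{Closed-form estimators: A linear system}\label{sec:est}

Put $\bm Z=(h_1(X,Y),\dots,h_9(X,Y))^\top$, and let $\Zb$ be the average of $n$ independent copies of $\bm Z$. For $\bm z\in\mathbb R^9$, let
\[
\bm e(\bm z,\tht)=
\begin{pmatrix}
1+z_2+z_3+(\alpha-1)z_4-(\beta-1)z_5\\
1+z_6+z_7+(\beta-1)z_8-\gamma z_9\\
\alpha+\beta-\gamma z_1
\end{pmatrix}.
\]
This map is affine in $\tht$ and affine in $\bm z$, with respective coefficient matrices
\[
\bm M(\bm z)=\begin{pmatrix}z_4&-z_5&0\\0&z_8&-z_9\\1&1&-z_1\end{pmatrix},
\qquad
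\bm R=\begin{pmatrix}
0&1&1&\alpha-1&1-\beta&0&0&0&0\\
0&0&0&0&0&1&1&\beta-1&-\gamma\\
-\gamma&0&0&0&0&0&0&0&0
\end{pmatrix}.
\]
When $\bm M(\bm z)$ is invertible, let $\bm\xi(\bm z)$ be the unique zero of $\bm e(\bm z,\cdot)$ in $\mathbb R^3$. The estimator is $\hth=(\widehat\alpha,\widehat\beta,\widehat\gamma)^\top=\bm\xi(\Zb)$. Since $\bm0=\bm e(\bm z,\tht)+\bm M(\bm z)\{\bm\xi(\bm z)-\tht\}$, we have the exact formula
\begin{equation}\label{error}
\bm\xi(\bm z)-\tht=-\bm M(\bm z)^{-1}\bm e(\bm z,\tht).
\end{equation}

\begin{remark}
The system $\bm e(\Zb,\cdot)=\bm0$ is the one solved by \citet[Section 3]{VS2025}. Indeed, the combination $z_9e_1+z_1z_4e_2-z_4z_9e_3=0$ gives their formula
\[
\xi_2=\frac{(1+z_2+z_3-z_4+z_5)z_9+(1+z_6+z_7-z_8)z_1z_4}{(z_9-z_1z_8)z_4+z_5z_9},
\]
whose denominator is $\det\bm M(\bm z)$. Their formulas for $\xi_1$ and $\xi_3$ are the equations $e_1=0$ and $e_3=0$, divided by $z_4$ and $z_1$. So $\bm\xi$ agrees with their map wherever the latter is defined. We shall not need these formulas.
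\end{remark}

\section{Large sample properties}\label{sec:large}

Throughout this section we assume that
\begin{equation}\label{I}
h_2+h_3,\quad h_4,\quad h_5,\quad h_6+h_7,\quad h_8,\quad h_9
\quad\text{are integrable under } f,
\tag{I}
\end{equation}
and that $\bm M_0=\E[\bm M(\bm Z)]$ is invertible.

We first show that $\bm S=\bm e(\bm Z,\tht)$ has mean zero. Regarded as functions of $(x,y)$, its components satisfy, by \eqref{pdf} and \eqref{chain},
\[
S_1f=\partial_x(af),\qquad S_2f=\partial_y(bf),\qquad S_3=\alpha+\beta-\gamma y.
\]
Clearly $\E[S_3]=0$. Put $F(x)=a(x)f(x,y)$. By \eqref{I} and Fubini's theorem, for almost every $y$ the functions
\[
F'=S_1f,\qquad \frac{F}{x}=h_4f,\qquad \frac{F}{y-x}=h_5f
\]
are integrable on $(0,y)$. An everywhere differentiable function with integrable derivative is an indefinite integral of that derivative \citep[Theorem 7.21]{Rudin1987}. Hence $F$ has finite limits at $0$ and $y$, and their difference is $\int_0^yS_1f\,{\rm d}x$. Both limits are zero, since otherwise $F/x$ or $F/(y-x)$ would not be integrable. Likewise, for $G(y)=b(y)f(x,y)$ and almost every $x$, the functions
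\[
G'=S_2f,\qquad \frac{G}{y-x}=h_8f,\qquad G=h_9f
\]
are integrable on $(x,\infty)$, so $G$ tends to zero at both ends and $\int_x^\infty S_2f\,{\rm d}y=0$. Integrating over the remaining variable, we get
\begin{equation}\label{mean}
\E[\bm S]=\bm0.
\end{equation}

As $\bm e(\Zb,\tht)$ and $\bm M(\Zb)$ are averages of independent copies of $\bm S$ and $\bm M(\bm Z)$, the strong law of large numbers gives $\bm e(\Zb,\tht)\to\bm0$ and $\bm M(\Zb)\to\bm M_0$ almost surely. So, almost surely, $\hth$ is defined for all large $n$, and \eqref{error} shows that $\hth\to\tht$.

Now let $\bm Z$ have mean $\bm m$ and covariance matrix $\bm\Sigma_{\bm Z}$. By \eqref{mean}, $\bm e(\bm m,\tht)=\bm0$, so $\bm e(\bm z,\tht)=\bm R(\bm z-\bm m)$ and \eqref{error} becomes
\begin{equation}\label{factor}
\bm\xi(\bm z)-\tht=-\bm M(\bm z)^{-1}\bm R\,(\bm z-\bm m).
\end{equation}
The matrix multiplying $\bm z-\bm m$ is continuous at $\bm m$. Its value there, $\bm A=-\bm M_0^{-1}\bm R$, is therefore the Jacobian of $\bm\xi$ at $\bm m$. Take $\bm z=\Zb$ in \eqref{factor} and multiply by $\sqrt n$. The matrix tends to $\bm A$ almost surely, and $\sqrt n(\Zb-\bm m)$ tends in distribution to $N_9(\bm0,\bm\Sigma_{\bm Z})$ by the CLT. Slutsky's lemma completes the proof of the following theorem.

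\begin{theorem}[Strong consistency and asymptotic normality]\label{thm}
If \eqref{I} holds and $\det\bm M_0\ne0$, then $\hth\stackrel{\rm a.s.}{\longrightarrow}\tht$. If moreover the covariance matrix $\bm\Sigma_{\bm Z}$ exists, then
\[
\sqrt n\,(\hth-\tht)\stackrel{\mathscr D}{\longrightarrow}
N_3\big(\bm0,\bm A\bm\Sigma_{\bm Z}\bm A^\top\big),
\]
where $\bm A$, the $3\times9$ Jacobian of $\bm\xi$ at $\E[\bm Z]$, equals $-\bm M_0^{-1}\bm R$.
\end{theorem}

\begin{remark}\label{rem:zeros}
Zeros of $g_1'$ do no harm. Their images under $g_1$ form a null set, on which we put $h_3=0$. Since $g_1'$ never changes sign, $g_1''$ vanishes wherever $g_1'$ does. Hence $a(g_1(t))$ has derivative $g_1'(t)\,(1+h_2+h_3)$ at every $t$. Under \eqref{I}, the substitution $x=g_1(t)$ shows that $a$ is an indefinite integral of $1+h_2+h_3$. So $F$ is again an indefinite integral of $S_1f$, which is all that was used. The same applies to $g_2$.
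\end{remark}

\begin{remark}
The proof carries over to the $d$-variate gamma density on $0=x_0<x_1<\dots<x_d$ treated by \cite{VS2026}. Besides a moment equation, their system consists of the averages of $\partial_{x_j}(a_jf)/f$, with $a_j$ built from $g_j$ as above. The coefficient $a_j/(x_j-x_{j-1})$ removes the lower boundary term. The coefficient $a_j/(x_{j+1}-x_j)$, or $a_d$ when $j=d$, removes the upper one. Their Theorem 3.6 therefore also holds without its domination hypothesis.
\end{remark}

\section{Comparison with the original hypotheses}\label{sec:assump}

For $p,q>0$, the pair $U=[g_1^{-1}(X)]^{1/p}$, $V=[g_2^{-1}(Y)]^{1/q}$ has density
\[
f_{p,q}(u,v)=pq\,u^{p-1}v^{q-1}\,|g_1'(u^p)g_2'(v^q)|\,f(g_1(u^p),g_2(v^q)),
\]
extended by zero to $\mathbb R^2$. Theorem 4.1 of \cite{VS2025} has two stated hypotheses. One is the existence of $\bm\Sigma_{\bm Z}$, and the other is the following.
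\begin{itemize}
\item[(D)] For some $q$, the derivative $\partial_pf_{p,q}(u,v)$ exists for all $(u,v)\in\mathbb R^2$ and all $p$ in an interval of positive length, where its absolute value is at most an integrable function $H_1(u,v)$. The same holds with $p$ and $q$ exchanged and a function $H_2$.
\end{itemize}
We show that Theorem~\ref{thm} contains that result, once the latter is corrected by requiring $\det\bm M_0\neq0$. Below, $f_X$ is the density of $X$.

\subsection{Obtaining the integrability condition}

The existence of $\bm\Sigma_{\bm Z}$ implies \eqref{I}. So does the finiteness of $\E[\bm Z]$, which the original proof of consistency takes for granted. The original statement can also be read as claiming consistency without any moment assumption. To cover that reading, we derive \eqref{I} from (D).

Let $[p_0-\delta,p_0+\delta]$, with $\delta>0$, lie in the interval of (D). Choose $u\ne1$ and $v$ with $g_1(u^{p_0})=g_2(v^q)$ and $g_1'(u^{p_0})g_2'(v^q)\ne0$. Near $p_0$, the function $p\mapsto f_{p,q}(u,v)$ is zero on one side and of exact order $|p-p_0|^{\beta-1}$ on the other. Its differentiability forces $\beta>2$. Also, $S_1=p\,\partial_p\log f_{p,q}(U,V)$ and $S_2=q\,\partial_q\log f_{p,q}(U,V)$, so $S_1$ and $S_2$ are integrable by (D).

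Let $\rho$ be the density of $T=g_1^{-1}(X)$, and put $k_p(u)=u^{p-1}\rho(u^p)$ and $k=k_{p_0}$. Since $pk_p=\int f_{p,q}\,{\rm d}v$, the mean value theorem gives, for $|p-p_0|\le\delta$,
\[
|k_p-k|\le K|p-p_0|,\qquad\text{where } K=\frac{k+\int H_1\,{\rm d}v}{p_0-\delta}\ \text{ is integrable in } u.
\]
Fix $u\ne1$ with $k(u)>0$ and $K(u)<\infty$, and set $\eta=\min\{\delta,k/K\}$. If $J$ is either $[p_0-\eta,p_0]$ or $[p_0,p_0+\eta]$, then
\[
\mathbb P\big(T\in\{u^p:p\in J\}\big)=u|\log u|\int_Jk_p(u)\,{\rm d}p\ \ge\ \tfrac12\,\eta\,u|\log u|\,k(u).
\]
These two events put $X$ on opposite sides of $x=g_1(u^{p_0})$. So the same lower bound holds for $\tau(x)=\min\{\mathbb P(X<x),\mathbb P(X>x)\}$. As $|a(x)|f_X(x)=p_0u|\log u|\,k(u)$, we get
\[
|a(x)|\,\frac{f_X(x)}{\tau(x)}\le\frac{2p_0}{\eta}\le2p_0\Big(\frac1\delta+\frac{K(u)}{k(u)}\Big).
\]
The right-hand side is integrable against $p_0k$, the density of $U$. The ratio $f_X/\tau$ is positive and continuous, is asymptotic to $\alpha/x$ at $0$, and tends to $\gamma$ at infinity. It is thus at least a positive multiple of $1+1/x$. Hence $a(X)$ and $h_4=a(X)/X$ are integrable, and by the same argument so are $h_9=b(Y)$ and $b(Y)/Y$.

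Finally, each of
\[
h_5=a(X)\cdot\frac1{Y-X},\qquad h_8=\frac{b(Y)}Y\cdot\frac1{1-X/Y}
\]
is a product of independent factors, with $X/Y\sim{\rm Beta}(\alpha,\beta)$. The second factors are integrable because $\beta>1$. The remaining terms $h_2+h_3$ and $h_6+h_7$ of $S_1$ and $S_2$ are then integrable too. This proves the next result.

\begin{proposition}
Condition (D) implies \eqref{I} and $\beta>2$.
\end{proposition}

\subsection{Showing that the determinant condition is necessary}

Let $\bm\Sigma_{\bm Z}$ exist, and let $\bm w^\top\bm M_0=\bm0$ with $\bm w\ne\bm0$. Suppose, for a contradiction, that $\hth$ is defined with probability tending to one and converges to $\tht$ in probability. By \eqref{error} and the CLT,
\[
\sqrt n\,\bm w^\top\bm e(\Zb,\tht)=-\bm w^\top\sqrt n\,\{\bm M(\Zb)-\bm M_0\}(\hth-\tht)\longrightarrow0
\]
in probability. The proof of \eqref{mean} used only \eqref{I}, so the left-hand side is asymptotically normal with variance $\E[(\bm w^\top\bm S)^2]$. Thus $\bm w^\top\bm S=0$ almost surely. Put $c_1(x)=w_1a(x)+w_3x$ and $c_2(y)=w_2b(y)+w_3y$. Since $S_3f=\partial_x(xf)+\partial_y(yf)$, we obtain
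\begin{equation}\label{div}
\partial_x(c_1f)+\partial_y(c_2f)=0\quad\text{almost everywhere}.
\end{equation}

The integrability of $h_5$ forces $\beta>1$, so that $(\beta-1)\E[1/(Y-X)]=\gamma$. Integrate \eqref{div} over $y\in(x,\infty)$. The second term contributes zero, because $bf$ and $yf$ vanish at both ends. The first contributes
\[
\{c_1'+(\alpha-1)c_1/x-\gamma c_1\}f_X=(c_1f_X)'.
\]
Hence $c_1f_X$ is constant, and the constant is zero because $c_1(X)/X$ is integrable. By \eqref{div}, $c_2f$ is now constant in $y$, and so it is zero as well. It follows that
\[
\bm w^\top\bm M(\bm Z)=\Big(\frac{c_1(X)}X,\ \frac{c_2(Y)-c_1(X)}{Y-X},\ -c_2(Y)\Big)=\bm0.
\]
Then $\bm M(\Zb)$ is almost surely singular for every $n$, which is the desired contradiction.

\begin{proposition}\label{prop:nec}
If $\bm\Sigma_{\bm Z}$ exists and $\det\bm M_0=0$, then $\hth$ is not consistent, even in probability.
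\end{proposition}

\subsection{Specializing to the estimators of \cite{Zhao2022}}

The singular case does occur. Let $g_1$ and $g_2$ be the identity, so that $a(x)=x\log x$ and $b(y)=y\log y$. The factorizations of $h_5$ and $h_8$ above show that \eqref{I} holds exactly when $\beta>1$, and that $\bm\Sigma_{\bm Z}$ exists exactly when $\beta>2$; see also \citet[Remark 3.1]{VS2026}. Let $\psi$ be the digamma function, and put $\sigma=\alpha+\beta$, $\lambda=\psi(\alpha)-\log\gamma$ and $\mu=\psi(\sigma)-\log\gamma$. For $\beta>1$, the same factorizations and the logarithmic moments of the gamma law give
\[
\E[h_1]=\frac\sigma\gamma,\quad
\E[h_4]=\lambda,\quad
\E[h_5]=\frac{\alpha\lambda+1}{\beta-1},\quad
\E[h_8]=\frac{(\sigma-1)\mu}{\beta-1},\quad
\E[h_9]=\frac{\sigma\mu+1}\gamma.
\]
Therefore $\det\bm M_0=\{(\sigma-1)\lambda+\sigma\mu+1\}/\{\gamma(\beta-1)\}$, which vanishes precisely when $\gamma$ equals
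\[
\gamma_*=\exp\left\{\frac{(\sigma-1)\psi(\alpha)+\sigma\psi(\sigma)+1}{2\sigma-1}\right\}.
\]

Condition (D) holds whenever $\beta>2$. Indeed, for $u,v>0$ the density $f_{p,q}$ is a constant multiple of $pq\,u^{p\alpha-1}v^{q-1}(v^q-u^p)_+^{\beta-1}\exp(-\gamma v^q)$, which is differentiable in $p$ and $q$. For $p,q\in[1,2]$, the inequality $u^p\le v^q$ on the support bounds both derivatives by a constant times
\[
(1+|\log u|)\,u^{p\alpha-1}\exp(-\gamma u^p/2)\cdot(1+|\log v|)(1+v^q)\,v^{q\beta-1}\exp(-\gamma v^q/2),
\]
and the supremum of this expression over $p,q\in[1,2]$ is integrable.

\begin{remark}
For $\beta>2$ and $\gamma=\gamma_*$, both stated hypotheses of \citet[Theorem 4.1]{VS2025} hold, yet its conclusion fails by Proposition~\ref{prop:nec}. For $\gamma\ne\gamma_*$, Theorem~\ref{thm} gives asymptotic normality for $\beta>2$ and strong consistency for all $\beta>1$. This includes the range $1<\beta\le2$, where (D) fails.
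\end{remark}

\section{Conclusion}\label{sec:concl}

The large sample theory of the estimators of \cite{VS2025} reduces to two identities. The first, \eqref{mean}, is the fundamental theorem of calculus, with boundary terms removed by the coefficients of the estimating equations. The second, \eqref{error}, expresses the linearity of those equations. Together they yield strong consistency, asymptotic normality and an explicit Jacobian, with no domination hypothesis. When second moments exist, the only thing to check for a given pair of transformations is one $3\times3$ determinant, and the estimators are consistent if and only if it is nonzero.

\begin{thebibliography}{99}

\bibitem[Ebner et al.(2023)]{Ebner2023}
Ebner, B., Fischer, A., Gaunt, R. E., Picker, B., and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem[Edmunds and Evans(1987)]{Edmunds1987}
Edmunds, D. E. and Evans, W. D. (1987). \emph{Spectral Theory and Differential Operators}. Oxford University Press.

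\bibitem[Fischer et al.(2023)]{Fischer2023}
Fischer, A., Gaunt, R. E., and Swan, Y. (2023). Stein's method of moments for truncated multivariate distributions. arXiv:2312.09344.

\bibitem[Kuhn(1991)]{Kuhn1991}
Kuhn, S. (1991). The derivative \`a la Carath\'eodory. \emph{American Mathematical Monthly}, 98:40--44.

\bibitem[McKay(1934)]{McKay1934}
McKay, A. T. (1934). Sampling from batches. \emph{Supplement to the Journal of the Royal Statistical Society}, 1:207--216.

\bibitem[Nawa and Nadarajah(2023)]{Nawa2023}
Nawa, V. M. and Nadarajah, S. (2023). New closed form estimators for a bivariate gamma distribution. \emph{Statistics}, 57(1):150--160.

\bibitem[Ramos et al.(2021)]{Ramos2021}
Ramos, P. L., Ramos, E., Rodrigues, F. A., and Louzada, F. (2021). Noniterative likelihood-derived estimation through auxiliary estimating equations. arXiv:2102.07356, revised version.

\bibitem[Rudin(1987)]{Rudin1987}
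Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.

\bibitem[Stein(1981)]{Stein1981}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9:1135--1151.

\bibitem[Vila and Saulo(2025)]{VS2025}
Vila, R. and Saulo, H. (2025). Closed-form parameter estimation for the bivariate gamma distribution: New approaches. arXiv:2509.10794, version of September 2025.

\bibitem[Vila and Saulo(2026)]{VS2026}
Vila, R. and Saulo, H. (2026). New closed-form estimation methods for the multivariate gamma distribution. arXiv:2509.10794, version dated December 2026.

\bibitem[White(1984)]{White1984}
White, H. (1984). \emph{Asymptotic Theory for Econometricians}. Academic Press.

\bibitem[Ye and Chen(2017)]{Ye2017}
Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. \emph{The American Statistician}, 71:177--181.

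\bibitem[Yue et al.(2001)]{Yue2001}
Yue, S., Ouarda, T. B. M. J., and Bob\'ee, B. (2001). A review of bivariate gamma distributions for hydrological application. \emph{Journal of Hydrology}, 246:1--18.

\bibitem[Zhao et al.(2022)]{Zhao2022}
Zhao, J., Jang, Y.-H., and Kim, H. (2022). Closed-form and bias-corrected estimators for the bivariate gamma distribution. \emph{Journal of Multivariate Analysis}, 191:105009.

\end{thebibliography}

\end{document}
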